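# The Decidability Frontier of CRPQ Containment under Atom-Injective Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under atom-injective semantics, every atom of a conjunctive regular path query (CRPQ) must be witnessed by a simple path. Figueira and Romero proved that containment is then undecidable, and asked what happens for restricted regular expressions. We settle decidability for every class of regular languages that contains the finite ones. Containment is decidable exactly when, for every finite subset of the class, all its languages are finite unions of words and expressions $w_0A_1^*w_1^?A_2^*\cdots w_{m-1}^?A_m^*w_m$ whose alphabets $A_i$ come from one chain under inclusion. In all other cases it is undecidable, already with two fixed infinite languages in the left-hand query and a star-free right-hand query. In particular, $(aa)^*$ gives undecidability over a one-letter alphabet. Containment is also undecidable for queries that use only $a^*$, $b^*$ and single words, a fragment for which it is in $\Pi_2^p$ under standard semantics.

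## 1 Introduction

Conjunctive regular path queries (CRPQs) are a core part of query languages for graph databases. A CRPQ is a conjunction of atoms $x\xrightarrow{L}y$, each asking for a path from $x$ to $y$ with a label in the regular language $L$. The *containment problem* asks whether the answers to one query are always among the answers to another. When paths are unrestricted, it is ExpSpace-complete [2, 8].

**Simple-path semantics.** Figueira and Romero [7] introduced the *atom-injective* semantics, in which each path must be simple but different paths may overlap. They showed that containment becomes undecidable, even if the right-hand query has only finite languages. Their left-hand query has four infinite languages. These languages, and the alphabet, depend on an instance of the Post Correspondence Problem.

Queries in practice mostly use much simpler expressions, such as $a^*$, for which standard containment drops to $\Pi_2^p$ [4, 6]. The behavior of such fragments under injective semantics is left open in [7, §7].

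**Contribution.** We determine how far the infinite languages in this undecidability result can be simplified. Write $\mathsf{CRPQ}(\mathcal L)$ for the CRPQs with languages in a class $\mathcal L$, and $\mathsf{CRPQ}^{\sf fin}$ for those with finite languages.

A *chain* is a set of alphabets totally ordered by inclusion. A *chain expression* over it is a single word or an expression

$$w_0\,A_1^*\,w_1^?\,A_2^*\cdots w_{m-1}^?\,A_m^*\,w_m \qquad (m\ge1),$$

where the $w_i$ are words, $w^?=w+\varepsilon$, and the $A_i$ belong to the chain. A finite set of languages is **tame** if all its members are finite unions of chain expressions over one common chain. A class is tame if all its finite subsets are.

**Theorem 1.1.** *Let $\mathcal L$ be a class of regular languages containing all finite languages. Under atom-injective semantics:*

1. *If $\mathcal L$ is tame, then $\mathsf{CRPQ}(\mathcal L)/\mathsf{CRPQ}$ containment is decidable.*
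2. *Otherwise, $\mathsf{CRPQ}(\mathcal L)/\mathsf{CRPQ}^{\sf fin}$ containment is undecidable. This holds for Boolean queries whose left-hand side has two atoms with fixed languages from $\mathcal L$ and nine atoms with single words.*

*Moreover, one can decide whether a given finite set of regular languages is tame.*

| Infinite languages on the left | Right-hand query | Containment |
|---|---|---|
| arbitrary, in at most one atom | arbitrary | decidable (4.3) |
| $a^+$, $(a+b)^*$ and $a^*(bc)^?(a+b)^*$ | arbitrary | decidable (4.1) |
| $a^*ba^*$, in two atoms | finite languages | undecidable (5.1) |
| $(aa)^*$, in two atoms | finite languages over $\{a\}$ | undecidable (6.1) |
| $a^*$ and $b^*$, in one atom each | words and $a^*$ | undecidable (6.2) |

*Figure 1: Some instances of the results. Brackets give statement numbers.*

The frontier is related to the one for evaluation. Bagan, Bonifati and Groz [1] identified a class $\mathsf{trC}$ such that finding a simple path with label in $L$ is in NL for $L\in\mathsf{trC}$, and NP-complete for every other regular $L$. Tame languages belong to $\mathsf{trC}$. Thus every language on the hard side of their classification, added to the finite languages, makes containment undecidable. The pair $a^*,b^*$ shows that tractable evaluation does not suffice for decidability.

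Several earlier ideas enter the proofs. From [7] we take the idea of forcing two nodes to coincide by forbidding a simple path between them. Our basic gadget is modeled on the switch of Fortune, Hopcroft and Wyllie [9]. The analysis of languages builds on [1]. The decidable case extends to nested alphabets, with a weaker bound, a cutwidth theorem of Feldmann and Marx [5] on directed Steiner networks.

**Organization.** Definitions are in §2, and §3 characterizes tameness. The two sides of Theorem 1.1 are in §4 and §5. We treat two restricted fragments in §6 and list open questions in §7. The appendices give the full proofs for §5 and §6.

## 2 Preliminaries

**Graphs and paths.** A *graph database* is a finite directed graph with edges labeled by letters. Paths are directed and may repeat nodes. A path is *simple* if it repeats no node. It is a *simple cycle* if its only repetition is that it ends where it starts. We write $\Sigma^{[i,j]}$ for the words over $\Sigma$ of length between $i$ and $j$. For $c\in\{1,2\}$ we put $\bar c=3-c$.

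**Queries.** A CRPQ is a conjunction of atoms $x\xrightarrow{L}y$ with a tuple of free variables. It is *Boolean* if the tuple is empty. We use the atom-injective semantics of [7] throughout. A *match* in a graph is obtained in two steps.

1. Choose some atoms whose languages contain $\varepsilon$. Delete each of them and identify its two variables.
2. Map variables to nodes, and witness each remaining atom by a nonempty path with label in its language. The path must be simple if the two variables of the atom are distinct, and a simple cycle otherwise.

The images of the free tuple under all matches in $G$ form the set $Q(G)$. If $G'$ is a subgraph of $G$, then $Q(G')\subseteq Q(G)$. We write $Q_1\subseteq Q_2$ if $Q_1(G)\subseteq Q_2(G)$ for all graph databases $G$. The *$\mathcal C_1/\mathcal C_2$ containment problem* asks this for given $Q_1\in\mathcal C_1$ and $Q_2\in\mathcal C_2$.

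## 3 Characterizing tameness

An **obstruction** for two languages $L_1,L_2$, possibly equal, consists of nonempty words $\lambda_c,u_c,\mu_c,v_c,\rho_c$ for $c=1,2$. With $U=\{u_1,v_1,u_2,v_2\}$, they must satisfy, for both $c$,

$$\lambda_c\,u_c^*\,\mu_c\,v_c^*\,\rho_c\subseteq L_c, \tag{O1}$$

$$\lambda_c\,U^*(u_{\bar c}+v_{\bar c})U^*\rho_c\ \cap\ L_c=\emptyset. \tag{O2}$$

**Example 3.1.** For $L_1=a^*$ and $L_2=b^*$, take all five words equal to $a$ for $c=1$ and to $b$ for $c=2$. For $L_1=L_2=(aa)^*$, take $\lambda_c=\mu_c=a$ and $u_c=v_c=\rho_c=aa$. For $L_1=L_2=a^*ba^*$, take $\mu_c=b$ and all other words equal to $a$.

Given a regular language $L$, write $s\le t$ if $\alpha s\beta\in L$ implies $\alpha t\beta\in L$ for all words $\alpha,\beta$. Write $s\equiv t$ if $s\le t\le s$. Both relations are compatible with concatenation, and $\equiv$ has finite index. A nonempty word $e$ is *idempotent* if $ee\equiv e$. Every nonempty word has an idempotent power. For idempotent $e$, let $A_L(e)=\{a\in\Sigma: eae\equiv e\}$.

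**Proposition 3.2.** *For a finite set $\mathcal F$ of regular languages over $\Sigma$, the following are equivalent.*

1. *$\mathcal F$ is tame.*
2. *No $L_1,L_2\in\mathcal F$ have an obstruction.*
3. *Both of the following hold.*
   - *(C1) For each $L\in\mathcal F$, we have $ewf\le ef$ for all idempotents $e,f$ and words $w$.*
   - *(C2) The sets $A_L(e)$, for $L\in\mathcal F$ and $e$ idempotent for $L$, form a chain.*

Conditions (C1) and (C2) can be checked on the finite syntactic semigroups. Condition (C1) restates the definition of $\mathsf{trC}$. The obstruction obtained from its failure is the hardness witness of [1, Lemma 4], and the next lemma is an algebraic counterpart of [1, Lemma 9].

**Lemma 3.3.** *If $L$ satisfies (C1) and $e$ is idempotent, then $ewe\equiv e$ if and only if $w\in A_L(e)^*$. In particular, $e\in A_L(e)^*$.*

*Proof.* By (C1), $ewe\le e$ always holds. Call $w$ *neutral* if $ewe\equiv e$. It suffices to show that $st$ is neutral if and only if $s$ and $t$ are.

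If $s$ and $t$ are neutral, then $es$ and $te$ are idempotent, so $e\equiv(es)e(te)\le este$.

If $st$ is neutral, let $g$ be an idempotent power of $tes$. Then $esg\equiv es$ and $gte\equiv te$. Hence $e\equiv esgte\le esge\equiv ese$, and likewise $e\equiv esgte\le egte\equiv ete$. ∎

*Proof of Proposition 3.2.* **(1)⇒(2).** This follows from Theorems 4.1 and 5.1, whose proofs do not use the proposition.

**(2)⇒(3).** Suppose that (C1) fails for $L$. Choose $e,w,f,\alpha,\beta$ with $\alpha ewf\beta\in L$ and $\alpha ef\beta\notin L$, taking $e=f$ if possible. Every word in $e\{e,f\}^*f$ is $\le ef$. This is clear if $e=f$. Otherwise $ew'e\le e$ holds for all $w'$, which again gives the assertion. So $(\alpha e,e,w,f,f\beta)$, used for both $c$, is an obstruction for $L,L$.

Now suppose that (C1) holds and (C2) fails. There are languages $L_c$, idempotents $e_c$ and letters $a_c\in A_{L_c}(e_c)\setminus A_{L_{\bar c}}(e_{\bar c})$. Let $u_c$ be a power of $e_ca_ce_c$ that is idempotent for $L_{\bar c}$.

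With respect to $L_c$, we have $u_c\equiv e_c$, while $u_{\bar c}$ is not neutral for $e_c$ by Lemma 3.3. So there are $\alpha_c,\beta_c$ with

$$\alpha_ce_c\beta_c\in L_c\quad\text{and}\quad\alpha_ce_cu_{\bar c}e_c\beta_c\notin L_c .$$

If $w$ is a product of copies of $u_1,u_2$ that includes $u_{\bar c}$, then for some $w'$ we have $e_cwe_c\equiv e_cu_{\bar c}e_cw'e_c\le e_cu_{\bar c}e_c$. Thus the words $(\alpha_ce_c,u_c,u_c,u_c,e_c\beta_c)$ form an obstruction.

**(3)⇒(1).** Fix $L\in\mathcal F$. By Ramsey's theorem there is an $R$ such that, among any $R$ nonempty words in sequence, some two or more consecutive ones have an idempotent product.

Factor $w\in L$ into as few letters and idempotents as possible. There are fewer than $R$ factors. Singling out those of length at least $2R$, we get

$$w=c_0h_1c_1\cdots h_mc_m,$$

with $m<R$, all $|c_i|<2R^2$, and all $h_i$ idempotent. Each $h_i$ has a prefix $\alpha_i$ ending in an idempotent $e_i$ and a suffix $\beta_i$ starting with an idempotent $f_i$, both of length at most $R$. Put $A_i=A_L(h_i)$ and

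$$E_w=c_0\alpha_1\,A_1^*\,(\beta_1c_1\alpha_2)^?\,A_2^*\cdots A_m^*\,\beta_mc_m ,$$

with $E_w=w$ if $m=0$. By Lemma 3.3, $w\in E_w$. Only finitely many expressions arise in this way, so it remains to show that $E_w\subseteq L$.

A word of $E_w$ is obtained from $w$ by dividing $1,\dots,m$ into intervals $[i,j]$ and replacing each $h_ic_i\cdots h_j$ by some $\alpha_ig\beta_j$ with $g\in A_i^*\cdots A_j^*$. By (C2), one of $A_i,\dots,A_j$, say $A_k$, contains the others. Lemma 3.3 then gives $h_k\equiv h_ke_igf_jh_k$. Substituting this for $h_k$, we get, for some words $s,t$,

$$h_ic_i\cdots h_j\ \equiv\ \alpha_i\,s\,e_i\,g\,f_j\,t\,\beta_j\ \le\ \alpha_i\,g\,\beta_j .$$

The last step uses $e_ise_i\le e_i$ and $f_jtf_j\le f_j$. Hence each replacement preserves membership in $L$. ∎

## 4 Containment for tame classes

We show that counterexamples can be chosen of bounded treewidth.

**Theorem 4.1.** *If $\mathcal L$ is tame, then $\mathsf{CRPQ}(\mathcal L)/\mathsf{CRPQ}$ containment is decidable.*

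A graph has *cutwidth* at most $k$ if its nodes can be ordered so that at most $k$ edges join any initial segment to the rest. Its treewidth is then also at most $k$. When all alphabets are equal, the next lemma is known with the bound $7r$ [5, Theorem 1.3].

**Lemma 4.2.** *Let $A_1\subseteq\dots\subseteq A_r$. If a graph has an $A_i^*$-labeled path from $s_i$ to $t_i$ for each $i$, then so does some subgraph of cutwidth at most $r(r+1)$.*

*Proof.* Let $G_0$ have all the nodes and no edges. Given $G_{i-1}$, call its edges *old*. Choose an $A_i^*$-labeled path $P_i$ from $s_i$ to $t_i$ with as few new edges as possible. We may take it simple. Put $G_i=G_{i-1}\cup P_i$. We show that this increases the cutwidth by at most $2i$.

Write $P_i=O_0e_1O_1\cdots e_kO_k$, where the $e_j$ are the new edges and the $O_j$ are old paths, possibly single nodes. Let $R_j$ be the set of nodes reachable in $G_{i-1}$ from $O_0\cup\dots\cup O_j$. All old edges have labels in $A_i$. So by the choice of $P_i$, the set $R_j$ misses $O_l$ for $l>j$.

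No old edge leaves $R_j$, so each earlier path crosses its boundary at most once. The only new edge crossing it is $e_{j+1}$. Hence at most $i$ edges cross this boundary.

Order the nodes in blocks $R_0,\ R_1\setminus R_0,\ \dots,\ R_k\setminus R_{k-1}$, followed by the remaining nodes. Inside each block, keep the order of $G_{i-1}$. An edge crossing a cut inside a block is either an old edge within that block or crosses one of its two boundaries. This gives the bound. ∎

*Proof of Theorem 4.1.* Given $Q_1$, find chain expressions over a common chain for its languages by exhaustive search. Consider a match of $Q_1$ in $G$, and parse each witnessing path by a chain expression.

Let $S$ contain the images of the variables, all nodes on the portions reading the words $w_j$, and the ends of the starred portions. Cut the starred portions at the nodes of $S$. The inner nodes of each piece, if any, form a path in $G-S$ over an alphabet of the chain. Both $|S|$ and the number $r$ of these paths have bounds computable from $Q_1$.

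Apply Lemma 4.2 in $G-S$ and replace these paths by the ones it provides. The resulting witnesses, together with $S$, form a subgraph $G'$ of treewidth at most $r(r+1)+|S|$. Their labels still match their chain expressions, but they may now repeat nodes outside $S$.

Suppose that a witness visits such a node twice, in its $j$-th and $l$-th starred portions, with $j\le l$. Delete the part between the two visits. The label still matches the expression, because everything between $A_j^*$ and $A_l^*$ is optional. The first and last edges survive, and nodes outside $S$ still occur only in starred portions. Repeating this step makes every witness a simple path or simple cycle, as required. So the same answer belongs to $Q_1(G')$.

Since $Q_2(G')\subseteq Q_2(G)$, non-containment has a counterexample of computably bounded treewidth. Both queries are definable in monadic second-order logic with quantification over edge sets: guess a simple path or cycle and a run of an automaton on it. Satisfiability for this logic over finite graphs of treewidth at most a given $k$ is decidable [3]. ∎

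**Proposition 4.3.** *Containment is decidable if the left-hand query has at most one atom with an infinite language.*

*Proof.* In the union of the witnessing paths, delete the images of the variables and the nodes of the finite atoms. These are boundedly many, and only disjoint paths remain. So the treewidth is bounded, and we conclude as above. ∎

## 5 Containment for all other classes

**Theorem 5.1.** *Let $L_1,L_2$ be regular languages with an obstruction. It is undecidable whether $Q_1\subseteq Q_2$ for Boolean queries where $Q_2\in\mathsf{CRPQ}^{\sf fin}$ and $Q_1$ consists of an $L_1$-atom, an $L_2$-atom and nine atoms with single words. The letters of $L_1,L_2$ and one extra letter suffice.*

*Proof sketch (full proof in Appendix A).* We reduce from a halting problem for sequences $\tau_n=\delta(\tau_{n-1},\tau_{\lfloor n/2\rfloor})$. A sequence is encoded in an infinite graph $H$ made of two intertwined simple paths. The graph is divided into stages, and stage $n$ touches stages $n-1$ and $\lfloor n/2\rfloor$. The languages are fixed and may be unary, so $\tau_n$ is recorded in path lengths.

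The main property of $H$ is rigidity. If either path is extended at both ends without repeating a node, it must follow its intended route through the next stage, whatever the labels. We can therefore forbid every deviation by finitely many star-free patterns, none of which matches $H$.

In a database that satisfies $Q_1$ and avoids the patterns, the two long witnesses reproduce $H$ stage by stage, starting from their ends. By (O2), neither can finish through a shortcut. Since the database is finite, the sequence must halt. Conversely, if it halts, we truncate $H$ and close both paths using (O1).

Finally, we merge the patterns into a single star-free query. All cycle lengths in $H$ are multiples of one large number, and residues modulo this number select the pattern to be matched. ∎

Theorem 1.1 follows from Proposition 3.2 and Theorems 4.1 and 5.1.

## 6 Containment for two restricted fragments

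The reduction extends to two settings in which the finite languages are also restricted. The proofs are in Appendix B.

**Theorem 6.1.** *Let $\mathcal L$ be a class of regular languages over $\{a\}$ containing the finite ones. Then $\mathsf{CRPQ}(\mathcal L)/\mathsf{CRPQ}(\mathcal L)$ containment is decidable if and only if every language in $\mathcal L$ is finite or cofinite.*

**Theorem 6.2.** *Over a five-letter alphabet, containment is undecidable for Boolean CRPQs in which every language is a single word, $a^*$ or $b^*$.*

Under standard semantics, a word atom can be split into letters. The queries of Theorem 6.2 then belong to the smallest recursive fragment studied in [6], where containment is in $\Pi_2^p$. Under atom-injective semantics this splitting is not valid.

## 7 Discussion and Outlook

For classes containing the finite languages, decidability requires two things: membership in $\mathsf{trC}$, and nested alphabets under the stars. Two recursive atoms suffice for undecidability when either fails, and one never does.

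We have not determined the complexity of the tame case. Classes that omit some finite languages are covered only as far as §4 and §6 go. It would also be natural to look for the corresponding frontier under trail semantics.

## References

1. G. Bagan, A. Bonifati, B. Groz. A trichotomy for regular simple path queries on graphs. *J. Comput. Syst. Sci.* 108, 2020. Notation and numbering follow arXiv:1212.6857.
2. D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi. Containment of conjunctive regular path queries with inverse. *KR*, 2000.
3. B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Inf. Comput.* 85, 1990.
4. A. Deutsch, V. Tannen. Optimization properties for classes of conjunctive regular path queries. *DBPL*, 2001.
5. A. E. Feldmann, D. Marx. The complexity landscape of fixed-parameter directed Steiner network problems. *ICALP*, 2016. Numbering follows arXiv:1707.06808.
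6. D. Figueira, A. Godbole, S. Krishna, W. Martens, M. Niewerth, T. Trautner. Containment of simple conjunctive regular path queries. *KR*, 2020.
7. D. Figueira, M. Romero. Conjunctive regular path queries under injective semantics. *PODS*, 2023. arXiv:2304.06232.
8. D. Florescu, A. Levy, D. Suciu. Query containment for conjunctive queries with regular expressions. *PODS*, 1998.
9. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10, 1980.

## Appendix A. Full proof of Theorem 5.1

Fix an obstruction. Let $\Sigma$ consist of the letters occurring in $L_1,L_2$ and a fresh letter $\#$. Edges with other labels are irrelevant, so all graphs are over $\Sigma$.

### A.1 The source problem

A *recurrence* consists of a finite set $T$ of *types*, a type $\tau_0$, a map $\delta:T^2\to T\setminus\{\tau_0\}$, and a set of *halting* types. It defines $\tau_n=\delta(\tau_{n-1},\tau_{\lfloor n/2\rfloor})$ for $n\ge1$. It *halts* if some $\tau_n$ is halting.

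**Claim A.1.** *Halting is undecidable, even if for all $n\ge1$ we have $\tau_n\notin\{\tau_{n-1},\tau_{\lfloor n/2\rfloor}\}$, and $\tau_n$ is halting whenever $\tau_{n-1}$ is.*

*Proof.* Consider deterministic queue machines that start with one symbol and, in each step, remove the first symbol and append at most two. Reaching a halting state is undecidable for them, since they can keep a Turing machine tape in the queue and update it by rotation.

Let $a_1$ be the initial symbol and $\gamma_1$ the initial state. For $m\ge1$, put $\gamma_{2m}=\gamma_{2m-1}$. Let $\gamma_{2m+1}$ and $a_{2m}a_{2m+1}$ be the new state and the output of the transition on $(\gamma_{2m},a_m)$, padded with a new blank symbol. If $a_m$ is blank or $\gamma_{2m}$ is halting, keep the state and output two blanks instead. Before $a_m$ is read, the non-blank symbols of $a_m\cdots a_{2m-1}$ are the queue.

Take $\tau_0$ fresh and $\tau_n=(\gamma_n,\ a_n,\ n\bmod2,\ \lfloor\log_2n\rfloor\bmod2)$ for $n\ge1$. A type is halting if its state is. This sequence obeys a recurrence with the stated properties. ∎

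Fix such a recurrence.

### A.2 The intended graph

We first define an infinite unlabeled graph $K$. It has nodes $o,x^1_{-1},x^2_{-1}$ and, for each $i\ge0$, a *layer* of eight nodes $f_i,b_i,p_i^c,q_i^c,x_i^c$ with $c=1,2$. The *rung* $R_i^c$ is the sequence $p_i^c,q_i^c$.

Put $\sigma(2m)=4m$ and $\sigma(2m+1)=4m+3$. The *detours* $D^c_{4n}$ and $D^c_{4n+1}$ are empty, and

$$D^c_{4n+2}=R^{\bar c}_{4n+\bar c}\,R^{\bar c}_{\sigma(n)},\qquad D^c_{4n+3}=R^{\bar c}_{4n+c}.$$

The edges of $K$ are the four *base* edges $o\rightleftarrows x^1_{-1}\rightleftarrows x^2_{-1}$ and the edges of the following paths, where $D_i^c$ stands for its nodes in order:

$$F_i^c:\quad x^c_{i-1}\to p_i^c\to f_i\to D_i^c\to x_i^c,$$

$$B_i^c:\quad x_i^{\bar c}\to b_i\to q_i^c\to x^{\bar c}_{i-1}.$$

These paths are pairwise edge-disjoint. Each rung $R_j^{\bar c}$ occurs in exactly one detour $D_i^c$. Hence the infinite paths $\cdots B_1^cB_0^c$ and $F_0^cF_1^c\cdots$ are simple and disjoint from each other.

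Put $F^c(n)=F^c_{4n}\cdots F^c_{4n+3}$, which has 18 edges, and $B^c(n)=B^c_{4n+3}\cdots B^c_{4n}$, which has 12. *Stage* $n$ is the union of these paths for $c=1,2$. It has 60 edges and is given type $\tau_n$. The base is stage $-1$ and has a fresh type $\tau_{-1}$. The definitions give three facts.

- Every stage is strongly connected and is not a single cycle.
- The stages $n\ge1$ are canonically isomorphic, through the formulas above. So each type determines a stage shape.
- Stages $j<n$ meet only if $j=n-1$, in the nodes $x^c_{4n-1}$, or $j=\lfloor n/2\rfloor$, in the rungs $R^c_{\sigma(n)}$. So distinct stages that meet have distinct types.

Let $Z_0^c=\{x^1_{-1},x^2_{-1}\}$. For $n\ge1$, let $Z_n^c$ be the set of nodes of $F^c(j)$ and $B^c(j)$ for $j\in\{n-1,\lfloor n/2\rfloor\}$.

**Claim A.2 (rigidity).** *In $K$, let $F$ be a simple path with 18 edges starting at $x^c_{4n-1}$, and $B$ a simple path with 12 edges ending at $x^{\bar c}_{4n-1}$. Suppose that they are disjoint and meet $Z_n^c$ only in these two nodes. Then $F=F^c(n)$ and $B=B^c(n)$.*

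*Proof.* We follow $F$ forwards and $B$ backwards. Call a node *used* if it is in $Z_n^c$ or has already been visited. Neither path can move to a used node.

Suppose that $F$ is at $x^d_{i-1}$ and $B$ is at $x^{\bar d}_{i-1}$. If $i>0$, suppose also:

> (∗) Both $b_{i-1}$ and the predecessor of $x^{\bar d}_{i-1}$ on $F^{\bar d}_{i-1}$ are used.

Then $F$ must move to $p_i^d$ and $B$ to $q_i^d$. This also holds for $i=0$, since the base edges lead to used nodes or to the dead end $o$. The edge $p_i^d\to q_i^d$ is now unavailable to both, so $F$ moves to $f_i$ and $B$ to $b_i$.

Next, $F$ enters the final part of $F_i^{d'}$ for some $d'$, and it must follow that part up to $x_i^{d'}$. Indeed, the other edges leaving a rung $R_j^{\bar d'}$ of this detour lead to $f_j$ and $x^{d'}_{j-1}$. These nodes are used: either $4n\le j\le i$ and they have been visited, or $j=\sigma(n)<4n$ and they lie in $Z_n^c$. The in-neighbors of $b_i$ are $x_i^1$ and $x_i^2$, so $B$ moves to $x_i^{\bar d'}$.

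We apply this argument to the layers $4n,\dots,4n+3$. Let $d_0=c,d_1,\dots,d_4$ be the successive values of $d$.

- At layer $4n>0$, (∗) holds because $b_{4n-1}$ and $q^c_{4n-4+\bar c}$ lie in $Z_n^c$.
- At layers $4n+1$ and $4n+2$, it holds because the predecessor in question is $f_{i-1}$.
- When $F$ reaches $f_{4n+2}$, the rung $R^c_{\sigma(n)}$ is used. Hence $d_3=c$. Then $F$ traverses $R^{\bar c}_{4n+\bar c}$, which must still be unused. Hence $d_{\bar c}=c$.
- At layer $4n+3$, (∗) holds because the predecessor is $q^c_{\sigma(n)}$. The detour $D^{\bar c}_{4n+3}=R^c_{4n+\bar c}$ is used, so $d_4=c$. Then $F$ traverses $R^{\bar c}_{4n+c}$, so $d_c=c$.

All $d_j$ equal $c$, which proves the claim. ∎

**Weights.** A *kind* is a type together with an edge of its stage shape. Number the kinds $1,\dots,k$, and give an edge of kind $j$ the weight $120^{k+1}+120^j$. Let $\Delta$ be 18 times the largest weight of a kind.

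**Labels.** Let $\Lambda$ be a common multiple of the lengths of the words in $U$, larger than both $|\lambda_c\rho_c|$. It will be fixed in §A.5. Replace the words of $U$ by their powers of length $\Lambda$. This preserves (O1) and (O2).

The graph $H$ is obtained from $K$ by replacing each edge of weight $\omega$ by a path of length $\omega\Lambda$. Its label is:

- $u_c^\omega$ for an edge of $F_i^c$, and $v_c^\omega$ for an edge of $B_i^c$;
- a power of $\#$ for an edge at $o$;
- $\rho_c\#\cdots\#\lambda_c$ for the edge $x^{\bar c}_{-1}\to x^c_{-1}$.

On the last path, let $t_c$ be the node after $\rho_c$, let $r_c$ be its successor, and let $s_c$ be the node before $\lambda_c$.

Call a graph *graded* if its nodes can be given *phases* in $\mathbb Z_\Lambda$ that increase by 1 along every edge. The graph $H$ is graded, with phase 0 at the nodes of $K$.

**Claim A.3 (recognizing stages).** *Let $Y$ be the stage shape of a type $\tau$, subdivided according to the weights for $\tau$. Every homomorphism from $Y$ to $H$, even ignoring labels, is the canonical isomorphism onto a stage of type $\tau$.*

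*Proof.* Let $C$ be a simple cycle of $Y$. Its image follows a closed path in $K$ of the same weight. Before subdivision $C$ has at most 60 edges, so this closed path has fewer than 120. Comparing digits in base 120 shows that it has exactly one edge of each kind in $C$, and no others.

All these edges have type $\tau$, and consecutive ones meet. They therefore lie in one stage, where they form the copy of $C$. Intersecting cycles go to the same stage. By strong connectivity, all cycles do. Identify this stage with $Y$. The homomorphism then rotates each simple cycle.

As $Y$ is strongly connected and is not $C$, some path leaves $C$ and returns to it. Closing a shortest such path along $C$ gives a simple cycle that meets $C$ in a nonempty proper arc. This arc is mapped into itself, so the rotation of $C$ is trivial. Every edge lies on a simple cycle, and the claim follows. ∎

### A.3 The left-hand query and the patterns

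Let $X_0$ be the query with variables $o,x^c_{-1},t_c,r_c,s_c$ for $c=1,2$. These nodes cut the base of $H$ into ten paths. The query has one atom for each path, whose language is the label of that path.

The query $Q_1$ is obtained from $X_0$ by merging the two atoms at $o$ into one atom from $x^1_{-1}$ to itself, and adding

$$s_1\xrightarrow{L_1}t_1\ \wedge\ s_2\xrightarrow{L_2}t_2 .$$

Write $y\leadsto z$ for the atom with language $\Sigma^{[1,14\Delta\Lambda]}$. It holds exactly when the two nodes are distinct and some path of length at most $14\Delta\Lambda$ leads from the first to the second.

**Start patterns.** These are the conjunctions of $X_0$ with one of the following, for $c=1,2$.

- **(S1)** $x^{\bar c}_{-1}\xrightarrow{\rho_c}s_c$.
- **(S2)** $s_c\xrightarrow{\Sigma^{[1,|\lambda_c\rho_c|]}}t_c$.
- **(S3)** $s_c\xrightarrow{\Sigma^{|\lambda_c|}\setminus\{\lambda_c\}}y$, or $y\xrightarrow{\Sigma^{|\rho_c|}\setminus\{\rho_c\}}t_c$.
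- **(S4)** $s_c\xrightarrow{\lambda_c}y\wedge x^c_{-1}\leadsto y$, or $y\xrightarrow{\rho_c}t_c\wedge y\leadsto x^{\bar c}_{-1}$.

**Step patterns.** Let $n\ge0$. Assign types $\theta_0=\tau_0$ and $\theta_1,\dots,\theta_n\in T\setminus\{\tau_0\}$ to the stages $0,\dots,n$. These need not be the true types. For $n\ge1$, require only that $\theta_{n-1}$ is not halting and that $\theta_n=\delta(\theta_{n-1},\theta_{\lfloor n/2\rfloor})$. Weights and labels in the following definitions refer to $\theta$.

For $n\ge1$, the query $X_n$ has a variable for each node of $K$ in the stages $n-1$, $\lfloor(n-1)/2\rfloor$ and $\lfloor n/2\rfloor$. It has an atom for each edge of these stages, with the label of that edge. Every $X_n$ is strongly connected.

For $n\ge0$, extend $X_n$ to $X_n^+$ by adding *probes* for $c=1,2$:

$$x^c_{4n-1}=\alpha_0^c\xrightarrow{\Sigma^\Lambda}\alpha_1^c\cdots\xrightarrow{\Sigma^\Lambda}\alpha_\Delta^c,\qquad \beta_\Delta^c\xrightarrow{\Sigma^\Lambda}\cdots\beta_1^c\xrightarrow{\Sigma^\Lambda}\beta_0^c=x^{\bar c}_{4n-1}.$$

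For each $c$, also add $y\leadsto z$ whenever $y$ precedes $z$ in the list

$$\beta^c_\Delta,\dots,\beta_1^c,\ \ Z_n^c\text{ in some fixed order},\ \ \alpha_1^c,\dots,\alpha^c_\Delta. \tag{†}$$

Some variables have a *place* in $K$. A node of $K$ used as a variable is its own place. The variable $\alpha_j^c$ has place $z$ if the part of $F^c(n)$ up to $z$ has weight $j$. The variable $\beta_j^c$ has place $z$ if the part of $B^c(n)$ from $z$ onwards has weight $j$.

Call a word $w$ *$c$-viable* if $\lambda_cu_c^*wv_c^*\rho_c$ meets $L_c$. Let $V_c$ be the computable set of $c$-viable words in $\Sigma^{[1,2\Delta\Lambda]}$. The step patterns are the following.

- **(P1)** $X_n\wedge x^c_{4n-1}\xrightarrow{V_c}x^{\bar c}_{4n-1}$.
- **(P2)** $X_n^+\wedge\alpha^c_{j-1}\xrightarrow{\Sigma^\Lambda\setminus\{u_c\}}\alpha_j^c$, for $j$ up to the weight of $F^c(n)$. Likewise $X_n^+\wedge\beta^c_j\xrightarrow{\Sigma^\Lambda\setminus\{v_c\}}\beta^c_{j-1}$, for $j$ up to the weight of $B^c(n)$.
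- **(P3)** $X_n^+\wedge y\leadsto z$, for each ordered pair of distinct variables with the same place.

We call $X_n$ the *premise* of a pattern, and we discard patterns with an empty language. For $n\ge8$, the way in which the stages involved meet depends only on the parity of $n$. Up to renaming variables, it therefore suffices to take $n\le9$. Thus the patterns form a finite computable set. Their number, and their numbers of atoms, are bounded independently of $\Lambda$.

The *root* of a pattern is $o$ if its premise is $X_0$, and $f_{4n-1}$ otherwise. A match is *padded* if it sends the root to the midpoint of a simple path of length $14\Lambda$.

### A.4 Correctness of the patterns

**Claim A.4.** *No pattern has a match in $H$.*

*Proof.* By Claim A.3, a match of $X_0$ sends every variable to the node of the same name. Paths leaving $s_c$ or entering $t_c$ must follow the subdivided base edge, which rules out (S2)–(S4). The unique path of length $|\rho_c|$ into $s_c$ starts strictly inside that edge, which rules out (S1).

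Consider a match of $X_n$. We first find an $n'$ with $\tau_{n'}=\theta_n$ and $n'\equiv n\pmod2$ such that, if $n\ge1$, stages $n-1$ and $\lfloor n/2\rfloor$ are mapped canonically onto stages $n'-1$ and $\lfloor n'/2\rfloor$.

For $n\le1$ take $n'=n$, since the types $\tau_{-1}$ and $\tau_0$ occur only once. Let $n\ge2$. By Claim A.3, stages $n-1$, $\lfloor(n-1)/2\rfloor$ and $\lfloor n/2\rfloor$ go to stages $a\ge1$, $a'$ and $a''$ of the same types. The rungs shared by the first two give $\sigma(a)=4a'$ if $n$ is odd, and $\sigma(a)=4a'+3$ if $n$ is even. In the first case $a=2a'$ and $a''=a'$. In the second case $a=2a'+1$, and the $x$-nodes shared by the last two stages give $a''=a'+1$. In both cases $n'=a+1$ works, since $\tau_{n'}=\delta(\tau_a,\tau_{a''})=\theta_n$.

For (P1), a path from $x^c_{4n'-1}$ to $x^{\bar c}_{4n'-1}$ cannot use only edges of the paths $F_i^c$ and $B_i^c$. If it uses a base edge, its label contains $\#$ and is not $c$-viable. Otherwise its label lies in $U^*(u_{\bar c}+v_{\bar c})U^*$, and by (O2) it is not $c$-viable. So (P1) fails.

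Now suppose that the match extends to $X_n^+$. The probe variables mark all visits to nodes of phase 0, and hence all visits to nodes of $K$. The variables in each list (†) have distinct images. By the choice of $\Delta$, each probe covers at least 18 edges of $K$. Claim A.2 therefore shows that the probes follow $F^c(n')$ and $B^c(n')$.

Two nodes of phase 0 are joined by at most one path of length $\Lambda$, so (P2) fails. Every variable with a place in stage $n$ goes to the corresponding node of stage $n'$. For the variables in the rungs $R^c_{\sigma(n)}$, this uses $n'\equiv n\pmod 2$. So (P3) fails. ∎

**Claim A.5.** *If the recurrence does not halt, then every graph database $G$ satisfying $Q_1$ has a padded match of some pattern.*

*Proof.* Suppose not. A match of $Q_1$ gives a match of $X_0$. It is padded, because $o$ lies on a long simple cycle. By (S1), the $L_c$-atom is not witnessed by $\varepsilon$. Let $\pi_c$ be its simple path.

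We construct, for each $n\ge0$, a label-preserving homomorphism $g$ from stages $-1,\dots,n-1$ of $H$ to $G$. For both $c$, the path $\pi_c$ will consist of a prefix labeled $\lambda_c$, then

$$g\big(F^c(0)\cdots F^c(n-1)\big)\ \ \eta_c\ \ g\big(B^c(n-1)\cdots B^c(0)\big),$$

and a suffix labeled $\rho_c$. Here $\eta_c$ is a nonempty path from $g(x^c_{4n-1})$ to $g(x^{\bar c}_{4n-1})$. This is impossible for large $n$, since $\pi_c$ is finite.

For $n=0$, the absence of (S2) gives $|\pi_c|>|\lambda_c\rho_c|$. The absence of (S3) gives the labels of the prefix and suffix. The base is strongly connected, so the absence of (S4) gives the ends of $\eta_c$.

Assume the statement for $n$, and use the true types as $\theta$. Then $g$ gives a padded match of $X_n$. Indeed, for $n\ge1$ each atom is witnessed by a subpath of $\pi_1$ or $\pi_2$, and the root lies on $\pi_1$ with a whole subdivided edge on each side.

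The label of $\eta_c$ is $c$-viable, so the absence of (P1) gives $|\eta_c|>2\Delta\Lambda$. Send $\alpha_j^c$ to the node $j\Lambda$ steps after the start of $\eta_c$, and $\beta_j^c$ to the node $j\Lambda$ steps before its end. The images of $X_n$ and the probes form a subgraph $J$ with at most $14\Delta\Lambda$ edges.

The variables in (†) occupy distinct positions on $\pi_c$, so their images are distinct. Each reaches every later one inside $J$, since $X_n$ is strongly connected. Thus $X_n^+$ is matched. By the absence of (P2), the probes carry the labels of $F^c(n)$ and $B^c(n)$.

It remains to show that variables with the same place have the same image. First consider the two variables with place $x^c_{4n+3}$. One lies on the probe $\beta^{\bar c}$ and the other on $\alpha^c$. The first reaches the second in $J$ through $g(x^c_{4n-1})$, so by the absence of (P3) their images coincide.

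Consequently, every probe variable with a place lies on a closed path in $J$ through the image of $X_n$. All variables with a place are therefore mutually reachable in $J$. The absence of (P3) now gives all remaining equalities.

We can thus extend $g$ to stage $n$ along the probes. At most $2\Delta\Lambda$ edges are removed from $\eta_c$, so it stays nonempty. ∎

**Claim A.6.** *If the recurrence halts, then for every $\ell$ there is a graph database $G_\ell$ satisfying $Q_1$ in which every subgraph with at most $\ell$ edges is graded and matches no pattern.*

*Proof.* Let all types from $\tau_h$ onwards be halting. Let $b$ bound the number of edges in a match of a pattern. Since $H$ is locally finite, we can choose $N$ so that both nodes $x^c_{4N+3}$ are at undirected distance greater than $b$ from all stages below $h$.

Take stages $-1,\dots,N$ of $H$. For each $c$, add a new *closing path* labeled $u_c^\ell\mu_c$ from $x^c_{4N+3}$ to $x^{\bar c}_{4N+3}$. Call the result $G_\ell$. The path from $s_c$ to $t_c$ through $F^c(0)\cdots F^c(N)$, the closing path and $B^c(N)\cdots B^c(0)$ is simple. By (O1), $G_\ell$ satisfies $Q_1$.

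A subgraph with at most $\ell$ edges misses an edge of each closing path. The grading of $H$ extends to what remains of these paths, so the subgraph is graded.

Suppose that it matches a pattern. The premise is strongly connected, so it avoids the broken closing paths and is mapped into $H$. By Claim A.3, its image includes a stage below $h$. The pattern is connected, so by the choice of $N$ the whole match lies in $H$. This contradicts Claim A.4. ∎

### A.5 From the patterns to a single query

**Claim A.7.** *For a computable choice of $\Lambda$, one can construct $Q_2\in\mathsf{CRPQ}^{\sf fin}$ such that:*

1. *every graph with a padded match of a pattern satisfies $Q_2$;*
2. *every graded graph satisfying $Q_2$ matches a pattern.*

*Proof.* Let $P_1,\dots,P_m$ be the patterns, with disjoint variables. No pattern contains $\varepsilon$ or an atom with equal ends.

For each variable $y$, fix a *link*: a sequence of atoms, traversed in either direction, that leads from the root to $y$. We require that all words in each of these atoms have the same length, and that at most five of these lengths are not multiples of $\Lambda$. Such links exist. One uses premise atoms, probe atoms, and the atom that introduces $y$ in (S3) or (S4). At most four atoms of the eight-atom cycle of $X_0$ are needed.

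Let $\nu(y)$ be the sum of the numbers $\ell\bmod\Lambda$ over the lengths $\ell$ on the link, with a minus sign for atoms traversed backwards. Thus $|\nu(y)|<5\Lambda$.

Replace each atom $y\xrightarrow{L}z$ by the equivalent conjunction $y\xrightarrow{L}z'\wedge z\xrightarrow{\varepsilon}z'$, with a new variable $z'$. Give $z'$ the link and the value $\nu$ of $z$. Every atom now goes from an original variable to a new one. Let $r$ bound the number of variables in a modified pattern.

Both $m$ and $r$ are bounded independently of $\Lambda$, so we can fix $\Lambda>m+r(r+1)$. In each pattern, list the original variables before the new ones. Greedily choose increasing integers $d(y)\in[1,r(r+1)]$ along this list so that the numbers

$$k(y)=d(y)-\nu(y)$$

are nonzero and pairwise distinct modulo $\Lambda$. This is possible because each choice must avoid at most $r$ residues.

For $I\subseteq\mathbb Z_\Lambda$, let $\langle I\rangle$ be the set of words in $\Sigma^{[1,14\Lambda]}$ whose length modulo $\Lambda$ lies in $I$. The query $Q_2$ has the variables of all patterns, two variables $\mathit{sel}$ and $\mathit{org}$, and a variable $\hat y$ for each pattern variable $y$. Its atoms are as follows.

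- **(a)** The atom $\mathit{sel}\xrightarrow{\langle\{1,\dots,m\}\rangle}\mathit{org}$.
- **(b)** For each $y$ in $P_i$, the atoms $\mathit{org}\xrightarrow{\langle\{0,k(y)\}\rangle}\hat y$ and $\mathit{sel}\xrightarrow{\langle\mathbb Z_\Lambda\setminus\{i+k(y)\}\rangle}\hat y$.
- **(c)** For each $y$, a copy of its link leading from $\hat y$ to $y$, with fresh inner variables. An atom of length $\ell$ gets the language $\Sigma^\ell\cup\Sigma^{\ell\bmod\Lambda}$. If the link is empty, then $\hat y$ is $y$.
- **(d)** For each atom $y\xrightarrow{L}z$ of a modified pattern, the atom $y\xrightarrow{L\,\cup\,\Sigma^{d(z)-d(y)}}z$.

The word $\varepsilon$ occurs only in (c) and in the atoms from a variable $z$ to one of its copies $z'$. These atoms form a forest with exactly one original variable in each tree. So no choice of $\varepsilon$-atoms identifies the two ends of a remaining atom.

*Proof of (1).* Take a padded match of $P_i$. Number the nodes of the padding path $-7\Lambda,\dots,7\Lambda$, with the root at 0. Send $\mathit{org}$ to $-6\Lambda$ and $\mathit{sel}$ to $-6\Lambda-i$.

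For $y$ in $P_i$, keep its image, send $\hat y$ to 0, and let the copied link follow the match. For $y$ in another pattern $P_j$, send $y$ to $d(y)$ and $\hat y$ to $k(y)$. Its copied link then runs along the padding path using the lengths $\ell\bmod\Lambda$, and stays between $-5\Lambda$ and $6\Lambda$.

The atoms (b) hold because $k(y)\not\equiv0$ and $i\not\equiv j$ modulo $\Lambda$. The atoms (d) are witnessed by the given match for $P_i$, and by the padding path for $P_j$.

*Proof of (2).* Take a match of $Q_2$ in a graded graph, and shift the phases so that $\mathit{org}$ has phase 0. By (a), $\mathit{sel}$ has phase $-i$ for some $i\in\{1,\dots,m\}$. For each $y$ in $P_i$, (b) forces $\hat y$ to have phase 0. Then (c) forces $y$ to have phase $\nu(y)$.

For an atom of $P_i$ from $y$ to $z$, we have $d(z)-d(y)\not\equiv\nu(z)-\nu(y)$, because $k(z)\not\equiv k(y)$. So its atom in (d) must use a word of the original language. This gives a match of $P_i$. ∎

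If the recurrence does not halt, then $Q_1\subseteq Q_2$ by Claims A.5 and A.7(1). If it halts, let $\ell$ bound the number of edges in a match of $Q_2$. By Claims A.6 and A.7(2), the database $G_\ell$ satisfies $Q_1$ but not $Q_2$. Together with Claim A.1, this proves Theorem 5.1. ∎

## Appendix B. Proofs for Section 6

*Proof of Theorem 6.1.* Over $\{a\}$, the finite unions of chain expressions are exactly the finite and cofinite languages. Theorem 4.1 gives the decidable case.

Otherwise, Proposition 3.2 gives an obstruction over $\{a\}$. Run the reduction of Appendix A with $\#=a$. Freshness of $\#$ was used only to rule out (P1) in Claim A.4. Now all words of $U$ equal $a^\Lambda$, so every nonempty path in $H$ between nodes of $K$ has its label in $u_{\bar c}^+$. By (O2), such a label is not $c$-viable. Hence (P1) still fails. ∎

*Proof of Theorem 6.2.* Use §§A.1–A.4 with $L_1=a^*$ and $L_2=b^*$. Split the patterns by choosing one word for each atom in all possible ways. This gives connected queries $P_1,\dots,P_m$ with disjoint variables and only single-word atoms.

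Let the *anchor* $z_i$ of $P_i$ be $s_1$ if its premise is $X_0$, and its root otherwise. In every match considered in the proof of Claim A.5, the anchor goes to the image of $s_1$ or to a node of $\pi_1$. So it is reachable from the image of $s_1$ by a possibly empty simple path with label in $a^*$.

We combine the $P_i$ by a sliding selector, as in the lower bounds of [6]. Take two new letters $\mathsf n,\mathsf p$. Obtain $Q_1'$ from $Q_1$ by adding:

- a path $d_{1-m}\xrightarrow{\mathsf n}\cdots\xrightarrow{\mathsf n}d_{m-1}$ and the atom $d_0\xrightarrow{\mathsf p}s_1$;
- for each $j\ne0$ and each $i$, a fresh copy of $P_i$ with a $\mathsf p$-atom from $d_j$ to its anchor.

Let

$$Q_2'=e_1\xrightarrow{\mathsf n}\cdots\xrightarrow{\mathsf n}e_m\ \wedge\ \bigwedge_{i=1}^m\Big(e_i\xrightarrow{\mathsf p}y_i\wedge y_i\xrightarrow{a^*}z_i\wedge P_i\Big).$$

Suppose that the recurrence does not halt. Every database satisfying $Q_1'$ then matches some $P_i$ with its anchor reachable from $s_1$ as above. Send each $e_j$ to the image of $d_{j-i}$, and match every other $P_j$ on its copy there. This satisfies $Q_2'$.

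Suppose that it halts. For large $\ell$, the database $G_\ell$ of Claim A.6 matches no $P_i$. Extend it with fresh nodes and paths for the added atoms, so that it satisfies $Q_1'$. A match of $Q_2'$ would send some $e_i$ to $d_0$, and hence $y_i$ to $s_1$. Since $P_i$ is connected and uses neither new letter, it would be matched inside $G_\ell$. This is impossible, so $Q_1'\not\subseteq Q_2'$. ∎
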